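# Outcome Supervision Learns to Self-Correct: A $d/k^{2/3}$ Law for the Number of Post-Training Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome supervision (OS) trains a reasoning model on its final answers alone. With few prompts, many models fit these answers, and generalization depends on which one training selects. We determine the selection in the linear self-attention model of Javanmard, Mirzasoleiman and Mirrokni (2026), with long prompts and isotropic post-training features. Consider a rank-one covariance shift in dimension $d$, with $B$ Gaussian training tasks and $k$ reasoning steps. We prove three results. $(i)$ The number of prompts that gradient flow needs to reach *exactly zero* test error is of order $\max\{2,d/k^{2/3}\}$, however hard the shift. $(ii)$ Above this threshold the error operator converges to a nonzero nilpotent matrix: the first step makes an error and later steps cancel it. $(iii)$ Below the threshold, training hides an eigenvalue from the training tasks, after shrinking it by a factor of order $\sqrt{1+kB/d}$. Supervised fine-tuning on the same prompts leaves that eigenvalue almost unchanged when $B\ll d$. We also extend the results to shifts of any fixed rank in high dimension.

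## 1 Introduction

Post-training adapts a pretrained model to tasks that its pretraining data covered poorly. Supervised fine-tuning (SFT) prescribes every intermediate step. Outcome-based training scores only the last step and leaves the rest of the chain to the optimizer. Experiments suggest that this freedom can improve generalization (Chu et al., 2025), sometimes from very few training problems (Wang et al., 2025).

Javanmard, Mirzasoleiman and Mirrokni (2026), henceforth JMM, compare the two methods on in-context linear regression under a low-rank covariance shift. They solve SFT in closed form. For OS they study the gradient and curvature of the loss, and argue that it needs much data and suits shifts that the pretrained model nearly handles. This local analysis does not identify where training ends. With fewer prompts than dimensions, some minimizers of their OS loss solve every test task, while others diverge on almost every test task.

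We ask the following questions.

1. Can OS learn to solve exactly the tasks outside the span of its training tasks?
2. How many prompts does this take, in terms of the chain length and the hardness of the shift?
3. What chain of thought does the resulting model use?

The answer to the first question is yes. Let $h$ be the spectral radius of the pretrained error operator, so that longer reasoning initially diverges when $h>1$. For a rank-one shift and large $h$, we find three regimes, separated up to constant factors.

| Number of prompts | Test behavior after OS |
|---|---|
| $B\ll d\min\{h^2/k,\ k^{-2/3}\}$ | The error grows exponentially along the chain. |
| $dh^2/k\ll B\ll dk^{-2/3}$ | The error decays exponentially but is never zero. |
| $B\gg dk^{-2/3}$ and $B\ge2$ | The first step is wrong and the final error is zero. |

The middle regime disappears when $h\gg k^{1/6}$. Such shifts go from divergence to exact generalization as $B$ increases by a constant factor. With long enough chains, two prompts suffice, whereas in high dimension one prompt fails at every chain length.

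## 2 Related Work

**Chains of thought in linear attention.** The weight prediction model is due to Huang et al. (2025). Gatmiry et al. (2024) prove convergence of gradient flow for looped linear transformers on a population loss. Xue et al. (2026) show that longer training chains improve the out-of-distribution behavior of population minimizers under OS. Takanami and Pehlevan (2026) trade the number of tasks against chain length under process supervision. Their teacher supplies linearly independent states until the minimizer is unique. In our setting it is never unique, and the threshold comes from the training dynamics.

**Extrapolation in linear control.** The closest work is that of Razin et al. (2024), who train linear controllers from initial states that do not span the state space. They show that extrapolation depends on the directions explored by training trajectories. They construct a system where extrapolation can be perfect, and prove a nontrivial amount for random systems. Proposition 4.1 uses the same idea of exploration. Their cost charges every step, so its minimizers solve the training states in one step. Our results depend on the additional minimizers of a terminal cost. We know of no earlier matching upper and lower bounds on the number of tasks at which gradient flow selects these.

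**Tools.** Our approximate conservation law is a weight-tied analogue of balancedness in deep linear networks (Arora et al., 2018; Du et al., 2018). See Maoutsa (2026) for an exact law in recurrent networks whose input and output weights are also trained. The tendency of stability optimization to produce Jordan blocks is known from Burke et al. (2001).

## 3 Problem Setup

Throughout, $\|\cdot\|$ is the Frobenius norm, $|\cdot|$ is the Euclidean norm, and $\rho(\cdot)$ is the spectral radius. A matrix $M$ is *supported* on a subspace with orthogonal projection $P$ if $M=PMP$.

**In-context weight prediction.** A prompt contains $n$ pairs $(x_i,\langle w,x_i\rangle)$, with features $x_i\sim\mathsf N(0,\Sigma)$ and task $w\sim\mathsf N(0,I_d)$. As in Section 6 of JMM, we fix the key-query block of the attention layer at $I$ and train the value block $V$. The layer generates
$$\hat w_0=0,\qquad \hat w_{j+1}=\hat w_j+VS(\hat w_j-w),\qquad S=\frac1n\sum_i x_ix_i^\top .$$
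Hence $w-\hat w_j=(I+VS)^jw$.

**Pretraining and shift.** We work in the long-prompt limit, which JMM also use in that section. Then $S=\Sigma$, and pretraining on covariance $\Sigma_0$ gives $V(0)=-\Sigma_0^{-1}$. Post-training and testing use
$$\Sigma=\Sigma_0+\Delta=I,\qquad \Delta=\sum_{i=1}^m\frac{h_i}{1+h_i}u_iu_i^\top ,$$
where the $u_i$ are orthonormal and $h_i>0$. The *error operator* $M=I+V$ starts at $M(0)=-\sum_ih_iu_iu_i^\top$. We call $h_i$ the hardness of the direction $u_i$.

**Outcome supervision.** Let $\Omega=[w_1,\dots,w_B]$ contain the independent training tasks, and let $\Pi$ project onto their span. The training loss and the $j$-step test error are
$$\mathcal L^{\rm OS}(M)=\frac1{2B}\|M^k\Omega\|^2,\qquad \mathsf{Err}_j(M)=\mathbb E_w|\hat w_j-w|^2=\|M^j\|^2 .$$
We run gradient flow on $\mathcal L^{\rm OS}$. It converges to a matrix $M_\infty$ with zero training loss (Lemma A.2).

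## 4 Analysis of the OS Gradient Flow

The flow stays supported on $\mathcal S=\operatorname{span}(w_1,\dots,w_B,u_1,\dots,u_m)$. Let the columns of $Z$ be an orthonormal basis of the part of $\mathcal S$ orthogonal to the training tasks, and set
$$\gamma(M)=\sigma_{\min}(\Pi M^\top Z).$$
This is positive when the first-step errors on the training tasks reach every unseen direction of $\mathcal S$. Our first result is a quantitative form of the classical controllability argument.

**Proposition 4.1.** *If $M$ is supported on $\mathcal S$ and $\gamma(M)>0$, then*
$$\|M^k\|\le\Big(1+\frac{2\|M\|}{\gamma(M)}\Big)\frac{\|M^k\Omega\|}{\sigma_{\min}(\Omega)} .$$

Zero training loss therefore implies zero test error, provided these first-step errors survive training. The next two theorems determine when they do. In Sections 4 and 5 we take $m=1$ and drop the index $i$.

Let $\phi$ be the angle between $u$ and $\Omega\Omega^\top u$, and let $v\perp u$ be the unit vector with $\Omega\Omega^\top u\propto u+(\tan\phi)v$. Typically $\tan\phi\asymp\sqrt{d/B}$. Put $u_\pm=(u\pm v)/\sqrt2$.

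**Theorem 4.2.** *For $\delta,\varepsilon\in(0,1)$ there is $C=C(\delta,\varepsilon)$ with the following property. Suppose $2\le B\le d/2$ and $k\ge C(d/B)^{3/2}$. With probability at least $1-\delta$, for every $h>0$,*
$$\mathsf{Err}_j(M_\infty)=0\quad\text{for all } j\ge\min\{k,B+1\},$$
*and*
$$\|M_\infty+\sigma u_+u_-^\top\|\le\varepsilon\sigma,\qquad \sigma=h\sqrt{\frac{\tan\phi}{2k}} .$$

**Theorem 4.3.** *For $\delta\in(0,1)$ there are $c,C>0$ with the following property. Suppose $B\ge1$ and $2\le k\le c(d/B)^{3/2}$. With probability at least $1-\delta$, for every $h>0$,*
$$\frac{c\,h}{\sqrt{1+kB/d}}\le\inf_{t\ge0}\rho(M(t))\le\rho(M_\infty)\le\|M_\infty\|\le\frac{C\,h}{\sqrt{1+kB/d}} .$$
*If $B\le cd$ and the tasks are orthonormalized before training, the same bounds hold for every $k\ge2$. This includes a single Gaussian task when $d\ge1/c$.*

Since $\rho(M)^{2j}\le\mathsf{Err}_j(M)\le\|M\|^{2j}$, Theorem 4.3 bounds the test error on both sides at every depth.

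In Theorem 4.2 the one-step error is about $\sigma^2$, which is arbitrarily large for hard shifts. To leading order, the first step moves the error from the direction $u_-$ to the orthogonal direction $u_+$, and the second step removes it. With $B=2$, three test-time steps give the exact answer.

> **Insight 1:** Exact generalization under OS comes from self-correction. The first-step errors on the training tasks serve as additional tasks that the model has also learned to solve.

**Remark 4.4 (informal origin of the exponent).** Put $\xi=\sqrt{B/d}$. Training can shrink the large eigenvalue, or it can rotate the left eigenvector until no training task excites it. The projection of that eigenvector onto the training span starts at length $\xi$ and approaches zero at speed about $\xi$, in a suitable time scale. Gaussian tasks are orthogonal only up to a relative error $\xi$, so the projection would miss zero by about $\xi^2$. The gradient pulls it in from a distance of about $1/(k\xi)$. It escapes when $k\xi^3\gg1$, and the flow then continues to a nilpotent matrix. For orthonormal tasks it heads straight for zero.

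## 5 Data Scaling in OS and SFT

The two theorems give matching bounds on the number of prompts.

**Corollary 5.1.** *Fix $\delta\in(0,1/2)$, and let $d,k\ge C(\delta)$. The implied constants below depend only on $\delta$.*

*(i) The least $B$ for which $\mathsf{Err}_k(M_\infty)=0$ with probability at least $1-\delta$ is of order $\max\{2,\,dk^{-2/3}\}$.*

*(ii) If also $h\ge C(\delta)$ and $k\le d$, the least $B$ for which $\rho(M_\infty)<1$ with probability at least $1-\delta$ is of order $d\min\{h^2/k,\,k^{-2/3}\}$.*

> **Insight 2:** The number of prompts needed to prevent divergent reasoning grows quadratically with hardness up to $h\asymp k^{1/6}$. Beyond that point it stays of the same order.

This quantifies JMM's observation that OS favors shifts of moderate difficulty, and it puts a ceiling on the cost of difficulty in prompts.

For comparison, the SFT loss of JMM uses the teacher chain $w_{j,\tau}=(1-(1-\eta)^j)w_\tau$. In our setting that loss is a positive multiple of $\|(V+\eta I)\Omega\|^2$.

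**Proposition 5.2.** *For $B<d$ and every chain length, gradient flow on the SFT loss converges to an error operator with eigenvalue $-h|u-\Pi u|^2$, where $\mathbb E|u-\Pi u|^2=1-B/d$.*

This comparison uses the same prompts for both methods. A designer who knows the shift can do much better with SFT by tailoring the feature covariance, as JMM show in their Section 5.

## 6 Higher Rank and Perturbations

Exact generalization extends to any fixed rank when the number of prompts is an arbitrarily small fraction of the dimension.

**Theorem 6.1.** *Fix $m$, $h_1\ge\dots\ge h_m>0$, $\beta\in(0,1/2]$ and $k\ge2$. Let $d\to\infty$ with $B/d\to\beta$.*

*(i) If $k\ge C\beta^{-3/2}$, where $C$ depends only on $m$ and $h_1/h_m$, then $M_\infty^k=0$ and $M_\infty\ne0$ with probability tending to one.*

*(ii) If $k\le c\beta^{-3/2}$, where $c$ is absolute, then for each fixed $t$ and $j$, with probability tending to one,*
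$$\mathsf{Err}_j(M(t))\ge\big(c\,h_1/\sqrt{1+k\beta}\big)^{2j}.$$

Exact isotropy is also unnecessary. The next result covers the rank-one case of the covariances in Appendix B of JMM.

**Proposition 6.2.** *Fix $\Omega$ and $k$ in the event constructed in the proof of Theorem 4.2. Let $\Sigma_0=I-(1-\rho_0)uu^\top$ and $\Delta=uu^\top$, and post-train and test on $\Sigma=\Sigma_0+\Delta$. For all sufficiently small $\rho_0>0$, OS gradient flow converges to zero $k$-step test error.*

**Remark 6.3 (finite prompts).** As $n\to\infty$, the empirical covariances and the pretrained weights converge to the values used here. Trajectories depend continuously on these data over bounded time intervals. Under Theorem 4.2, the finite-prompt test error therefore satisfies $\lim_{t\to\infty}\lim_{n\to\infty}\mathsf{Err}_k=0$.

## 7 Conclusion

In this model, longer training chains substitute for prompts at the rate $B\asymp d/k^{2/3}$. Above that threshold, outcome supervision selects a self-correcting chain that solves every test task. Below it, an eigenvalue survives outside the reach of the training data.

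The results concern gradient flow with a fixed key-query block, and we have not optimized the constants or run experiments. They do not remove the step-size restrictions identified by JMM. Quantitative bounds in $n$, strongly anisotropic features, and ranks growing with $d$ remain open.

## Appendix A. Technical Lemmas

Multiplying $\Omega$ or $M(0)$ by a nonzero scalar only rescales the trajectory and time. We therefore assume $\|\Omega\|_{\rm op}=1$, and in rank one we take $M(0)=uu^\top$. With $G=\Omega\Omega^\top$ and $E=M^k$, the flow is
$$\dot M=-\nabla F,\qquad F=\tfrac12\|E\Omega\|^2,\qquad \nabla F=\sum_{j=0}^{k-1}(M^j)^\top EG\,(M^{k-1-j})^\top. \tag{A.1}$$
It preserves support on any $G$-invariant subspace. In rank one, $Z$ is the unit vector $z\propto u-\Pi u$.

### A.1 Proof of Proposition 4.1

Since $E$ commutes with $M$ and $M\Pi=\Pi M\Pi+ZZ^\top M\Pi$,
$$EZ\,(Z^\top M\Pi)=ME\Pi-E\Pi M\Pi .$$
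Thus $\gamma(M)\|EZ\|\le2\|M\|\|E\Pi\|$. Combine this with $\|E\|\le\|E\Pi\|+\|EZ\|$ and $\|E\Pi\|\le\|E\Omega\|/\sigma_{\min}(\Omega)$. ∎

### A.2 Regular task matrices

Define the first Golub–Kahan coefficients by
$$a_1=|\Omega^\top u|,\qquad f_1=\Omega^\top u/a_1,\qquad \Omega f_1=a_1u+b_1v,\qquad a_2=|\Omega^\top v-b_1f_1| .$$
Put $\tau=b_1/a_1=\tan\phi$. Let $P$ project onto $\operatorname{span}(u,v)$, and let $P^\perp=I-P$. Since $\Omega^\top v-b_1f_1\perp f_1$,
$$|\Omega^\top(pu+qv)|^2=(a_1p+b_1q)^2+a_2^2q^2,\qquad |P^\perp Gv|\le a_2 . \tag{A.2}$$
For $K\ge1$ and $\xi\in(0,1]$, consider two conditions.

- **(R1)** $a_1\in[\xi/K,K\xi]$ and $\|G-\Pi\|_{\rm op}\le K\xi$.
- **(R2)** $a_2\in[\xi/K,K\xi]$, and each of $b_1$, $|b_1-a_1|$, $\sigma_{\min}(\Omega)$ and $|u-\Pi u|$ is at least $1/K$.

**Lemma A.1.** *For each $\delta$ there is $K$ such that, for $2\le B\le d/2$ and $\xi=\sqrt{B/d}$, the normalized Gaussian task matrix satisfies (R1) and (R2) with probability at least $1-\delta$. The assertion about (R1) also holds for $B=1$ and for orthonormalized tasks.*

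*Proof.* Before normalization, successive conditioning and rotation invariance give $a_1\sim\chi_B$, $b_1\sim\chi_{d-1}$ and $a_2\sim\chi_{B-1}$. Also $|\Pi u|^2$ has the law of $\chi_B^2/(\chi_B^2+\chi^2_{d-B})$ with independent summands. The variables $\chi_j/\sqrt j$, $j\ge1$, are tight in $(0,\infty)$ and tend to one in probability.

With probability at least $1-2e^{-t^2/2}$, all singular values lie within $\sqrt B+t$ of $\sqrt d$ (Davidson and Szarek, 2001, Theorem II.13). These facts give the claim for $d\ge d_0(\delta)$. For the finitely many remaining pairs $(d,B)$, the quantities to be bounded below are almost surely positive, so we may enlarge $K$. ∎

### A.3 Identities along the flow

Define
$$\ell=\|E\Omega\|^{1/k},\qquad \kappa=\frac{\|E\|_{\rm op}}{\|E\Omega\|},\qquad \mu=MM^\top-M^\top M .$$
Zeros of $F$ are equilibria, so $F$ stays positive at finite times.

We use two theorems of Łojasiewicz (1984). Near a zero of a nonnegative analytic function, $\|\nabla F\|\ge cF^{\vartheta}$ for some $c>0$ and $\vartheta<1$. Bounded trajectories of an analytic gradient flow converge.

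**Lemma A.2.**

*(i) $\frac d{dt}\|M\|^2=-4kF$. Hence $F(M(t))\le\|M(0)\|^2/(4kt)$, and $M(t)$ converges to a zero of $F$.*

*(ii) $\|\dot M\|\le\|M\|\frac d{dt}\log(1/\ell)$.*

*(iii) For every $H$, $|\langle\nabla F,HM-MH\rangle|\le4\|H\|\kappa F$. Consequently $\|\dot\mu\|\le8\kappa F$.*

*Proof.* Euler's identity gives $\langle\nabla F,M\rangle=2kF$. Since $F$ is nonincreasing, (i) follows. It also gives (ii), because
$$\frac d{dt}\log\frac1\ell=\frac{\|\nabla F\|^2}{2kF}\ge\frac{\|\nabla F\|}{\|M\|}.$$
For (iii), the derivative of $M^k$ in the direction $HM-MH$ is $HE-EH$, which gives the first bound. For symmetric $H$ we have $\frac d{dt}\langle H,\mu\rangle=-2\langle\nabla F,HM-MH\rangle$, which gives the second. ∎

### A.4 The flow near a rank-one matrix

Let $X=uu^\top+Y$, where $\|Y\|$ is below a small absolute constant. In blocks relative to $\mathbb Ru\oplus u^\perp$, write
$$Y=\begin{pmatrix}a&p^\top\\q&D\end{pmatrix},\qquad \mathcal AY=\begin{pmatrix}0&(p-q)^\top\\q-p&D\end{pmatrix}.$$
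The operator $\mathcal A$ is self-adjoint, with eigenvalues $0,1,2$.

The matrix $X$ has a simple eigenvalue $\lambda$ near $1$. Let $r,l$ be its right and left eigenvectors, with $u^\top r=u^\top l=1$. Put $\mathcal P=rl^\top/(l^\top r)$ and $R=X-\lambda\mathcal P$. By the Riesz formula on the circle $|\zeta-1|=1/2$, these objects are analytic in $X$, with derivative bounds independent of $d$. Up to $O(\|Y\|^2)$,
$$\lambda=1+a,\qquad r=u+q,\qquad l=u+p .$$
Also $R=O(\|Y\|)$ and $\nabla\lambda=\mathcal P^\top$. Hence $\Phi(X)=X-\lambda\mathcal P^\top$ vanishes at $uu^\top$ and has derivative $\mathcal A+O(\|Y\|)$. Finally, set
$$\psi=|\Omega^\top l|,\qquad g=(I-uu^\top)Gl/\psi^2 .$$

**Lemma A.3.** *Let $k\ge2$. Change time by $ds/dt=2kF(M)/\lambda(M)^2$, where $\lambda(M)$ is the dominant eigenvalue and $s(0)=0$. Put $X=e^sM$. There is an absolute $C_0$ such that, while $\|Y\|$ is small and $\psi>(C_0\|Y\|)^{k-1}$,*
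$$Y'=\Phi(X)-\frac1k\,ug^\top+O\Big(\frac{\|Y\|}{k\psi}\Big). \tag{A.3}$$
*Here a prime denotes $d/ds$.*

*Proof.* Let $\Psi_0=\mathcal P\Omega$ and $\Psi=\Psi_0+(R/\lambda)^k\Omega$, so that $X^k\Omega=\lambda^k\Psi$. By homogeneity,
$$X'=X-\frac{\lambda^2}k\nabla\log\|X^k\Omega\|=\Phi(X)-\frac{\lambda^2}k\nabla\log\|\Psi\| .$$
We have $\|\Psi_0\|=\psi|r|/(l^\top r)$. The hypothesis gives $\|\Psi-\Psi_0\|=O(\|Y\|\psi)$. The derivative of $\Psi-\Psi_0$ is $O(k(C\|Y\|)^{k-1})=O(\|Y\|)$. The identity
$$\Big|\frac{y}{|y|^2}-\frac{y_0}{|y_0|^2}\Big|=\frac{|y-y_0|}{|y||y_0|}, \tag{A.4}$$
applied to $\Psi$ and $\Psi_0$, now gives $\nabla\log\|\Psi\|=\nabla\log\|\Psi_0\|+O(\|Y\|/\psi)$.

The gradient of $\log(|r|/l^\top r)$ is $O(\|Y\|)$. Since $d\log\psi=\langle Gl,dl\rangle/\psi^2$ and $|Gl|\le\psi$, the gradient of $\log\psi$ is $ug^\top+O(\|Y\|/\psi)$. Finally, $\lambda^2=1+O(\|Y\|)$ and $|g|\le1/\psi$. ∎

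## Appendix B. Proof of Theorem 4.2

We prove a deterministic statement.

**Proposition B.1.** *For $K\ge1$ and $\varepsilon\in(0,1)$ there is $T_0$ with the following property. Suppose (R1) and (R2) hold and $T:=k\xi^3\ge T_0$. Put $\sigma=\sqrt{\tau/(2k)}$. Then $\gamma(M_\infty)>0$, $M_\infty^k=0$, and*
$$\|M(t)-\sigma u_+u_-^\top\|\le\varepsilon\sigma\qquad(t\ge t_*),$$
*where $t_*$ depends only on $K,\varepsilon,\xi,k$.*

Theorem 4.2 follows from Lemma A.1 after multiplying by $-h$. The nilpotency index is at most $\dim\mathcal S=B+1$.

In this appendix, $c$, $C$ and $O(\cdot)$ depend only on $K$ unless stated otherwise. We first choose a small $\theta_1>0$, and then take $T$ large in terms of $K$ and $\theta_1$. The notation $o(1)$ refers to $T\to\infty$ with these two parameters fixed, uniformly in everything else.

### B.1 The eigenvector stays visible

Let $J=vu^\top-uv^\top$ and $\theta(s)=\tau e^{2s}/(4k)$. Define $s_1$ by $\theta(s_1)=\theta_1$. Since $\tau\asymp1/\xi$, we have $0<s_1\le C\log k$.

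**Lemma B.2.** *Equation (A.3) is valid on $[0,s_1]$. At time $s_1$, we have $Y=\theta_1J+O(\theta_1^2)$ and $\|X-PXP\|=o(1)$.*

*Proof.* Initially $g=\tau v$. The solution of $Y_0'=\mathcal AY_0-(\tau/k)uv^\top$ with $Y_0(0)=0$ is
$$Y_0=\frac{\tau}{4k}(e^{2s}-1)J-\frac{\tau s}{2k}(uv^\top+vu^\top).$$
It satisfies $\|Y_0\|\le2\theta$ and $\|Y_0-\theta J\|\le C\theta(1+s)e^{-2s}$.

Put $\nu=\|X-PXP\|$. For a small $c_1=c_1(K)$, consider the maximal initial subinterval of $[0,s_1]$ on which (A.3) is valid and
$$\|Y-Y_0\|\le\theta/20,\qquad \nu\le c_1\xi\theta. \tag{B.1}$$
Write $l=u-xv+P^\perp l$. The left eigenvector of $PXP$ lies in the range of $P$, so $|P^\perp l|\le C\nu$.

*Bounds on $\psi$.* For a small $c_2$, we have $\psi\ge a_1/2$ while $\theta\le c_2\xi$.

When $\theta\ge c_2\xi$, we have $e^{2s}\ge cT$. Hence $\|Y-\theta J\|\le\theta/10$ and $x\in[\theta/2,2\theta]$. If $c_1$ is small, (A.2) and (B.1) give
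$$\psi\ge c\big(|x-1/\tau|+\xi x\big)\ge c\big(|x-1/\tau|+\xi^2\big). \tag{B.2}$$
In this range $1/(k\psi)\le C\xi/T\le C\theta/T$. Since $\mathcal AJ=2J$, equation (A.3) yields
$$x'\ge2\theta-\theta/5-C\theta^2-C\theta/T\ge\theta\ge c_2\xi .$$
Change variables from $s$ to $x$ in this range and use (B.2). Adding the earlier range, we obtain
$$\int\frac{ds}{\psi}\le\frac{C\log k}{\xi},\qquad \int\frac{ds}{\psi^2}\le\frac{C\log k}{\xi^2}+\frac C{\xi^3}. \tag{B.3}$$
Throughout, $\psi\ge c\xi^2\ge c/k$. The hypothesis of Lemma A.3 therefore holds with room to spare.

*Closing the estimates.* By (A.4), $|g-\tau v|\le C\theta/(\xi\psi)$. By (A.2) and (B.1), $|P^\perp g|\le C\xi\theta/\psi^2$. Moreover, $\Phi$ preserves support on the range of $P$ and has Lipschitz constant $2+C\theta$ on the ball $\|Y\|\le3\theta$. Thus
$$\|Y-Y_0\|'\le2\|Y-Y_0\|+C\theta^2+\frac{C\theta}{k\xi\psi},$$
$$\nu'\le(2+C\theta)\nu+\frac{C\xi\theta}{k\psi^2}+\frac{C\theta}{k\psi}.$$
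Divide by $\theta$, use $\theta'=2\theta$, and integrate with (B.3). Since $(\log k)/(k\xi^2)\le C(\log T)/T$, we get
$$\frac{\|Y-Y_0\|}{\theta}\le C\theta_1+\frac{C\log T}T,\qquad \frac\nu\theta\le C\xi\,\frac{\log T}T .$$
These bounds strictly improve (B.1), so the subinterval is all of $[0,s_1]$. They also give the conclusion, because $s_1\to\infty$ as $T\to\infty$. ∎

### B.2 The spectrum shrinks

Let $t_1$ be the time corresponding to $s_1$. From now on, replace $M$ by $M/\sigma$ and rescale time so that (A.1) still holds. Then $M(t_1)=X(s_1)/\sqrt{2\theta_1}$. Redefine $\nu=\|M-PMP\|$.

Lemma B.2 gives $u^\top\mu(X)v=2\theta_1+O(\theta_1^2)$ and $u^\top\mu(X)u=|p|^2-|q|^2=O(\theta_1^3)$. Hence, at $t_1$,
$$\|M\|^2\le1/\theta_1,\qquad u^\top\mu v=1+O(\theta_1),\qquad u^\top\mu u=O(\theta_1^2),\qquad \nu=o(1). \tag{B.4}$$

**Lemma B.3.** *At some finite $t_2\ge t_1$, we have $\|M-u_+u_-^\top\|\le C\theta_1$ and $\ell\ge c(K,\theta_1)>0$.*

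*Proof.* Constants $C'$ may depend on $K$ and $\theta_1$. Put $A=PMP$, and choose $\nu_0=\nu_0(K,\theta_1)$ small. Consider the maximal interval starting at $t_1$ on which
$$\rho(A)\ge\theta_1,\qquad \nu\le\nu_0,\qquad \|\mu-\mu(t_1)\|\le\theta_1^2. \tag{B.5}$$
In the basis $(u,v)$, write
$$A=\begin{pmatrix}\alpha+\zeta_1&\zeta_2-\omega\\\zeta_2+\omega&\alpha-\zeta_1\end{pmatrix}.$$
Then $u^\top\mu(A)v=4\zeta_1\omega$ and $u^\top\mu(A)u=-4\zeta_2\omega$. The norm of $M$ is nonincreasing and $\omega(t_1)>0$. So (B.4) and (B.5) imply
$$4\zeta_1\omega=1+O(\theta_1),\qquad \omega\ge c\sqrt{\theta_1},\qquad |\zeta_2|\le C\theta_1\omega. \tag{B.6}$$

*Spectral splitting.* The matrix $A$ has at most one nonzero eigenvalue of modulus below $\theta_1$. At each time, one of the intervals $[0.1\theta_1,0.2\theta_1]$ and $[0.6\theta_1,0.7\theta_1]$ is therefore at distance at least $0.1\theta_1$ from all eigenvalue moduli. Call it $[\varrho_1,\varrho_2]$.

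Since $A$ is a bounded $2\times2$ block plus a zero block, its resolvent is bounded by $C'$ on the corresponding annulus. For small $\nu_0$, so is that of $M$. Let $\mathcal Q$ be the Riesz projector of $M$ for the inner disk, and let $\mathcal P=I-\mathcal Q$. The analogous outer projector of $A$ is nonzero and supported on the range of $P$. The resolvent identity thus gives $\mathcal P\neq0$ and
$$\|\mathcal PP^\perp\|_{\rm op}+\|P^\perp\mathcal P\|_{\rm op}\le C'\nu,\qquad \|E\|_{\rm op}\ge\varrho_2^k. \tag{B.7}$$
Contour integration on the two boundary circles gives $\|M^j\mathcal Q\|_{\rm op}\le C'\varrho_1^j$ and $\|M^{-j}\mathcal P\|_{\rm op}\le C'\varrho_2^{-j}$, where the inverse is taken on the range of $\mathcal P$. Therefore
$$\|M^{k-j}\|_{\rm op}\le C'\varrho_2^{-j}\|E\|_{\rm op}\qquad(0\le j\le k). \tag{B.8}$$

*The bound $\kappa\le C'$.* Suppose first that $\xi\le c_3\theta_1$, with $c_3$ small. We have $|z-u|\le C\xi$ and $|v-\Pi v|\le a_1/b_1\le C\xi$. By (B.6),
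$$\gamma(M)\ge|z^\top M\Pi v|\ge|\zeta_2-\omega|-C\xi\theta_1^{-1/2}\ge c\sqrt{\theta_1},$$
and Proposition 4.1 applies.

Suppose instead that $\xi>c_3\theta_1$. By (A.2), the compression of $G$ to the range of $P$ has determinant $a_1^2a_2^2$. Its norm is at most one, so $\|EP\Omega\|\ge a_1a_2\|EP\|\ge\|EP\|/C'$. By (B.7),
$$\|EP^\perp\|_{\rm op}\le C'\big(\nu+(\varrho_1/\varrho_2)^k\big)\|E\|_{\rm op}.$$
Since $EP\Omega$ has rank at most two, $\|E\Omega\|\ge\|EP\Omega\|/\sqrt2-\|EP^\perp\|_{\rm op}$. For small $\nu_0$ and large $k$, this again gives $\kappa\le C'$.

*Closing the estimates.* By (A.1) and (B.8),
$$\|\mathcal Q^\top\nabla F\|+\|\nabla F\,\mathcal Q^\top\|\le C'\sum_{j\ge0}(\varrho_1/\varrho_2)^j\|E\|_{\rm op}\sqrt F\le C'F .$$
Together with (B.7), this gives $\dot\nu\le C'(\nu\|\dot M\|+F)$.

We have $\ell(t_1)\le\theta_1^{-1/2}$ and $\ell^k=\|E\|_{\rm op}/\kappa\ge\varrho_2^k/C'$. Lemma A.2 now yields
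$$\int\|\dot M\|\,dt\le C',\qquad \int F\,dt\le C'/k,\qquad \|\mu-\mu(t_1)\|\le C'/k .$$
By Grönwall's inequality, $\nu\le C'(\nu(t_1)+1/k)=o(1)$. So neither of the last two conditions in (B.5) can fail first.

The interval is finite, because $F\to0$ whereas $\ell$ is bounded below on it. It therefore ends at a time $t_2$ with $\rho(A)=\theta_1$. The eigenvalues of the block are $\alpha\pm(\zeta_1^2+\zeta_2^2-\omega^2)^{1/2}$. Hence $|\alpha|\le\theta_1$ and $|\zeta_1^2+\zeta_2^2-\omega^2|\le\theta_1^2$. With (B.6), this gives
$$(\alpha,\zeta_1,\zeta_2,\omega)=(0,\tfrac12,0,\tfrac12)+O(\theta_1).$$
The leading term is the coordinate vector of $u_+u_-^\top$. ∎

### B.3 The nilpotent part persists

We state the last step for general rank.

**Lemma B.4.** *Let $U_+,U_-,Z\in\mathbb R^{d\times m}$, where $[U_+,U_-]$ has orthonormal columns. Let $\Lambda$ be diagonal with $|\Lambda_{ii}|\in[1/L,L]$. Suppose the smallest singular values of $U_+^\top Z$, $\Pi U_-$ and $\Omega$ are at least $1/L$.*

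*There are $\varepsilon_0,C$, depending only on $L$ and $m$, with the following property. If a flow supported on $\mathcal S$ satisfies $\|M(t_0)-U_+\Lambda U_-^\top\|\le\varepsilon\le\varepsilon_0$, and $k\ge1/\varepsilon$, then for all $t\ge t_0$ the matrix $N=U_+^\top MU_-$ satisfies*
$$\|M-U_+NU_-^\top\|\le2\varepsilon,\qquad \|NN^\top-\Lambda^2\|\le C\varepsilon,\qquad \gamma(M)\ge\frac1{2L^3}.$$
*In particular, $M_\infty^k=0$ and $M_\infty\neq0$.*

*Proof.* Initially $\gamma\ge L^{-3}-\varepsilon$. While $\gamma\ge1/(4L^3)$, Proposition 4.1 gives $\kappa\le C$.

Let $H=\frac12(U_+U_+^\top-U_-U_-^\top)$. The map $M\mapsto M-(HM-MH)$ is self-adjoint. Its kernel is $\{U_+NU_-^\top:N\in\mathbb R^{m\times m}\}$, and its other eigenvalues lie in $[1/2,2]$. By Lemma A.2, its quadratic form $Q$ satisfies
$$\frac d{dt}Q(M)\le-4kF+8\|H\|\kappa F\le0 .$$
This proves the first bound.

The same lemma shows that $\mu$ changes by at most $C/k$. Hence $NN^\top=U_+^\top\mu U_++O(\varepsilon)=\Lambda^2+O(\varepsilon)$. Finally,
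$$\Pi M^\top Z=(\Pi U_-)N^\top(U_+^\top Z)+O(\varepsilon),$$
so $\gamma\ge L^{-3}-C\varepsilon\ge1/(2L^3)$. The bounds therefore hold for all $t\ge t_0$. Proposition 4.1 at the limit gives $M_\infty^k=0$. ∎

*Proof of Proposition B.1.* The vector $a_1u+b_1v$ lies in the range of $\Omega$ and has length at most one. Therefore
$$|z^\top u_+|=\frac{|u-\Pi u|\,|b_1-a_1|}{\sqrt2\,b_1}\ge c,\qquad |\Pi u_-|\ge\frac{|b_1-a_1|}{\sqrt2}\ge c. \tag{B.9}$$
Apply Lemma B.4 at $t_2$, with $\Lambda=1$ and accuracy $C\theta_1$. By continuity, the scalar $N$ stays within $C\theta_1$ of $+1$. Choose $\theta_1$ small in terms of $K$ and $\varepsilon$. The lower bound on $\ell(t_2)$ and Lemma A.2(i) bound the original time $t_2$ in terms of $K,\varepsilon,\xi,k$. ∎

## Appendix C. Proof of Theorem 4.3

By Lemma A.1, it suffices to prove the following.

**Proposition C.1.** *Assume (R1), $k\ge2$ and $\xi\le c$. Suppose that either $k\xi^3\le c$ or $G=\Pi$. Then*
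$$\inf_t\rho(M(t))\ge c(1+k\xi^2)^{-1/2},\qquad \|M_\infty\|\le C(1+k\xi^2)^{-1/2},$$
*where $c,C$ depend only on $K$.*

For small $\xi$ we have $\sigma_{\min}(\Omega)\ge1/2$ and $\xi_0:=|\Pi u|\asymp\xi$.

### C.1 A hidden eigenvalue stays hidden

**Lemma C.2.** *There is an absolute $\eta_1>0$ such that, if $\|M(t_0)-zz^\top\|\le\eta_1$ and $\ell(t_0)\le\eta_1$, then $1/2\le\rho(M(t))\le\|M(t)\|\le2$ for all $t\ge t_0$.*

*Proof.* Work on the maximal interval where $\|M-zz^\top\|\le\eta_*$, for a small absolute $\eta_*$. Use the decomposition $M=\lambda\mathcal P+R$ of Section A.4 with $z$ in place of $u$, and put $\mathcal Q=I-\mathcal P$. Since $l\in\mathcal S$, the vector $y=l-z$ lies in the range of $\Omega$. Hence
$$\lambda^k|y|\le2|l^\top E\Omega|\le C\sqrt F,\qquad |y|\le C(2\ell)^k. \tag{C.1}$$
Define
$$\mathsf S=\sum_{j<k}\lambda^{k-1-j}M^j=\lambda^{k-1}(k\mathcal P+\Theta\mathcal Q),\qquad \Theta=\sum_{j<k}(R/\lambda)^j .$$
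We have $\|\Theta-I\|_{\rm op}\le1/2$, so $\|\mathsf S^{-1}\|_{\rm op}\le C\lambda^{1-k}$. Formula (A.1) gives
$$(\nabla F)^\top r=\mathsf SGE^\top r,\qquad (\nabla F)l=\mathsf S^\top EGy .$$
The first identity implies $\lambda^{k-1}|GE^\top r|\le C\|\nabla F\|$. Multiply the second by $z^\top$, and use $\mathcal Pz=r/(l^\top r)$, $|\mathcal Qz|\le C\eta_*$ and (C.1). This gives
$$|z^\top(\nabla F)l|\le Ck|y|\|\nabla F\|+C\eta_*F .$$
Since $z=l-y$, the same bound holds for $|\dot b|$, where $b=z^\top Mz$.

By Lemma A.2 and (C.1),
$$\int k|y|\|\dot M\|\,dt\le C\int_0^{\eta_1}k(2\ell)^k\frac{d\ell}\ell\le C\eta_1,$$
$$\int F\,dt\le\|M(t_0)\|^2-b^2\le C(\eta_1+|b-1|).$$
Thus $|b-1|\le C\eta_1+C\eta_*|b-1|$. For small $\eta_*$, it follows that $|b-1|\le C\eta_1$. Since $\|M\|$ is nonincreasing,
$$\|M-zz^\top\|^2=\|M\|^2-2b+1\le C\eta_1 .$$
Taking $\eta_1\ll\eta_*^2$ shows that the interval is infinite. ∎

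### C.2 Proof of Proposition C.1

Use the variables of Lemma A.3. Put $y=\Pi l$ and $f=y/(k|y|^2)$. By (R1) and $|u^\top y|\le\xi_0|y|$,
$$\psi=|y|(1+O(\xi)),\qquad g/k=f+O(\xi|f|).$$
Define
$$\hat f(s)=\int_0^se^{2(s-s')}f(s')\,ds',\qquad \mathcal I(s)=\int_0^se^{2(s-s')}|f(s')|\,ds' .$$
Then $\mathcal I'=2\mathcal I+|f|$. In particular, $\int_0^s\mathcal I\le\mathcal I(s)/2$, and $e^{-2s}\mathcal I$ is nondecreasing.

Stop when $\mathcal I=8\xi_0$ or $\psi\le(\eta_1/4)^k$, possibly at $s=0$. Before then, Lemma A.3 applies as long as $\|Y\|=O(\xi)$, because $k\ge2$ and $\xi$ is small. It gives
$$\|Y\|'\le(2+C\|Y\|)\|Y\|+(1+C\xi)|f| .$$
While $\|Y\|\le17\xi_0$ and $\int\|Y\|\le9\xi_0$, Grönwall's inequality yields $\|Y\|\le2\mathcal I$. This strictly improves both assumptions, so it holds up to the stopping time.

Equation (A.3) now reads
$$(q-p)'=2(q-p)+f+O(\mathcal I^2+\xi|f|),\qquad l'=-(q-p)-f+O(\mathcal I^2+\xi|f|).$$
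The first equation gives $q-p=\hat f+O(\xi\mathcal I)$. Therefore
$$y'=-\hat f-f+O(\xi\mathcal I'), \tag{C.2}$$
$$y(s)=y(0)-\int_0^s\frac{1+e^{2(s-s')}}2f(s')\,ds'+O(\xi\mathcal I). \tag{C.3}$$
In particular, $|y-y(0)|\le2\mathcal I$. Set $r_c=1/(100k\xi_0)$.

*Approach, while $|y|>r_c$.* Let $y_1$ be the component of $y$ along $y(0)$, and let $y_\perp$ be the rest. As long as $|y_\perp|\le r_c/2$, continuity gives $y_1\ge\frac{\sqrt3}2|y|$. Then (C.2) gives $y_1'\le-\mathcal I'/3$, so $\mathcal I\le3\xi_0$.

We claim that $\int ds/(k|y|^2)$ is bounded by an absolute constant. The part with $y_1\ge\xi_0/2$ is at most $(2/\xi_0)\int|f|\le6$. On the remaining part, $\mathcal I\ge\xi_0/4$ and $y_1'\le-\xi_0/6$. It contributes at most
$$\frac6{k\xi_0}\int_{r_c/2}^\infty\frac{dy_1}{y_1^2}=O(1).$$
By (C.3) and the monotonicity of $e^{-2s}\mathcal I$,
$$\frac{|y_\perp(s)|}{\mathcal I(s)}\le C\xi+\int_0^s\frac{|y_\perp|}{\mathcal I}\,\frac{ds'}{k|y|^2}.$$
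Grönwall's inequality gives $|y_\perp|\le C\xi^2$. This is at most $r_c/4$ when $k\xi^3\le c$. If instead $G=\Pi$, the flow is supported on $\operatorname{span}(u,\Pi u)$, so $y_\perp=0$. In both cases the assumption on $y_\perp$ persists.

*Capture, once $|y|\le r_c$.* Here $|f|\ge100\xi_0\ge12\mathcal I$. Equation (C.2) gives $|y|'\le-|f|/2\le-\mathcal I'/4$. This stage begins with $|y|\le\xi_0$, so $\mathcal I$ increases by at most $4\xi_0$. Hence $\mathcal I$ never reaches $8\xi_0$.

*The stopping time.* Since $|y|\le C\xi$, we have $\mathcal I\ge c(e^{2s}-1)/(k\xi)$. We therefore stop at a finite time $s_1$, with $\psi\le(\eta_1/4)^k$ and $e^{2s_1}\le1+Ck\xi^2$.

If $k\xi^2\ge1$, the stopping level is below $\xi_0/4$, so $|y|$ reaches $\xi_0/2$ before $s_1$. At the first such time, $\xi_0/4\le\mathcal I\le e^{2s}/(k\xi_0)$. In all cases, then,
$$e^{2s_1}\asymp1+k\xi^2 .$$

At $s_1$ we have $\|X-zz^\top\|\le C\xi\le\eta_1$ and $\|X^k\Omega\|\le2\lambda^k\psi+\|R\|^k\le\eta_1^k$. Apply Lemma C.2 to the flow started at $X(s_1)$. From then on, $\rho(M)$ and $\|M\|$ lie in $[e^{-s_1}/2,\,2e^{-s_1}]$. At earlier times, $\rho(M)\ge e^{-s}/2\ge e^{-s_1}/2$. ∎

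## Appendix D. Proofs for Sections 5 and 6

### D.1 Proof of Corollary 5.1

For (i), Theorem 4.2 applies with $B=\max\{2,\lceil Cdk^{-2/3}\rceil\}$, which is at most $d/2$ for large $d$ and $k$. Theorem 4.3 excludes $B\le cdk^{-2/3}$ and $B=1$.

For (ii), Theorem 4.3 gives $\rho(M_\infty)>1$ when $h$ is large and $B\le c'd\min\{h^2/k,k^{-2/3}\}$. Conversely, if $h\le c''k^{1/6}$, the same theorem applies with $B=\lceil C'dh^2/k\rceil$ and gives $\|M_\infty\|<1$. For larger $h$, use (i). ∎

### D.2 Proof of Proposition 5.2

The flow leaves $V(I-\Pi)$ fixed and sends $V\Pi$ to $-\eta\Pi$, in agreement with Theorem 4.1 of JMM. The limiting error operator is $(1-\eta)\Pi-huu^\top(I-\Pi)$. It has left eigenvector $z$, with eigenvalue $-h(z^\top u)^2=-h|u-\Pi u|^2$. ∎

### D.3 Proof of Theorem 6.1

We approximate the flow, over a bounded time interval, by a direct sum of rank-one flows. Lemma B.4 then controls all later times.

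*Decoupling.* Fix a large integer $q$. Round the squared singular values of $\Omega$ up to multiples of $1/q$. This gives $\Omega'$ and $G'$ with the same range and $\|G'-G\|_{\rm op}\le1/q$.

Let $\Pi_0=I-\Pi,\Pi_1,\dots,\Pi_q$ be the spectral projectors of $G'$. Put $\pi_j=\operatorname{rank}(\Pi_j)/d$ and $U=[u_1,\dots,u_m]$. Given the singular values, the left singular vectors are Haar distributed. Hence $U^\top\Pi_jU-\pi_jI_m\to0$ in probability.

For each $j$ with $\operatorname{rank}\Pi_j\ge m$, take a polar decomposition $\Pi_jU=O_j(U^\top\Pi_jU)^{1/2}$, where $O_j$ has orthonormal columns in the range of $\Pi_j$. Summing over these $j$, define
$$U'=\Big(\sum_j\pi_j\Big)^{-1/2}\sum_j\sqrt{\pi_j}\,O_j .$$
Then $\|U'-U\|\to0$ in probability.

Let $\mathcal H_i$ be the span of the $i$-th columns of the $O_j$. These spaces are mutually orthogonal and invariant under $G'$ and $\Pi$. The flow $M'$ for $\Omega'$, started at $-\sum_ih_iu_i'u_i'^\top$, is therefore a sum of rank-one flows supported on the $\mathcal H_i$.

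*Regularity.* For each pair $(\Omega,u_i)$, the chi representation in Lemma A.1 and the limits $(1\pm\sqrt\beta)\sqrt d$ of the extreme singular values give, in probability,
$$a_1,a_2\to\frac{\sqrt\beta}{1+\sqrt\beta},\quad b_1\to\frac1{1+\sqrt\beta},\quad \sigma_{\min}(\Omega)\to\frac{1-\sqrt\beta}{1+\sqrt\beta},\quad |u_i-\Pi u_i|^2\to1-\beta .$$
The first three quantities are continuous functions of $u_i^\top G^ju_i$ for $j\le3$. For large $q$, the pairs $(\Omega',u_i')$ thus satisfy (R1) and (R2), with $\xi=\sqrt\beta$ and an absolute $K$, with probability tending to one.

*Comparison.* For fixed $k$, the vector field (A.1) is Lipschitz on bounded sets, with $M$ in Frobenius norm and $G$ in operator norm. The constant does not depend on $d$. For every fixed $t$, it follows that
$$\|M(t)-M'(t)\|\le C(t,k,m,h_1)/q+o_{\mathbb P}(1). \tag{D.1}$$
Part (ii) follows from Proposition C.1 and (D.1), by taking $q$ large.

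For (i), Proposition B.1 brings each summand of $M'$ within relative distance $\varepsilon$ of $-h_i\sigma_iu'_{i,+}u_{i,-}'^\top$, where $\sigma_i=\sqrt{\tau_i/(2k)}$. This happens by a time $t_*$ that is independent of $q$ and $d$.

Collect the vectors $u'_{i,\pm}\in\mathcal H_i$ in $U_\pm$, and take $Z=O_0$. Then $U_+^\top Z$ is diagonal and $\Pi U_-$ has orthogonal columns. By (B.9), their singular values are bounded below. After a common rescaling, Lemma B.4 applies with $L$ depending only on $m$ and $h_1/h_m$.

Choose $\varepsilon$ small in terms of these two parameters, which fixes the constant $C$ in the theorem. Then choose $q$ large. By (D.1), with probability tending to one, the original flow meets the hypothesis of Lemma B.4 at $t_*$. ∎

### D.4 Proof of Proposition 6.2

Here $\Sigma=I+\rho_0uu^\top$. The error operator $M=I+V\Sigma$ starts at $-uu^\top/\rho_0$. After rescaling, it starts at $uu^\top$ and solves $\dot M=-(\nabla F)\Sigma^2$. It remains supported on $\mathcal S$.

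Let $M_*$ be the limit of this normalized flow when $\rho_0=0$. By Proposition B.1, $\gamma(M_*)>0$. Choose a ball around $M_*$ on which $\gamma>0$ and Łojasiewicz's inequality holds.

For $\rho_0\le1$, we have $-\dot F\ge\frac14\|\nabla F\|\|\dot M\|$. The length traveled inside the ball after a time $t_0$ is therefore at most $CF(M(t_0))^{1-\vartheta}$, uniformly in $\rho_0$. Take $t_0$ large and then $\rho_0$ small. By continuous dependence, $M(t_0)$ is so close to $M_*$ that the flow stays in the ball and converges there. Its limit is a critical point, and hence a zero of $F$ by Euler's identity. Proposition 4.1 finishes the proof. ∎

## References

- S. Arora, N. Cohen and E. Hazan (2018). On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*.
- J. V. Burke, A. S. Lewis and M. L. Overton (2001). Optimal stability and eigenvalue multiplicity. *Foundations of Computational Mathematics* 1, 205–225.
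- T. Chu et al. (2025). SFT memorizes, RL generalizes: A comparative study of foundation model post-training. arXiv:2501.17161.
- K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I.
- S. S. Du, W. Hu and J. D. Lee (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*.
- K. Gatmiry, N. Saunshi, S. J. Reddi, S. Jegelka and S. Kumar (2024). Can looped transformers learn to implement multi-step gradient descent for in-context learning? arXiv:2410.08292.
- J. Huang, Z. Wang and J. D. Lee (2025). Transformers learn to implement multi-step gradient descent with chain of thought. *ICLR*.
- A. Javanmard, B. Mirzasoleiman and V. Mirrokni (2026). Theoretical perspectives on data quality and synergistic effects in pre- and post-training reasoning models. arXiv:2603.01293.
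- S. Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 115–117.
- D. Maoutsa (2026). A dynamical systems theory of reward-modulated learning in linear recurrent networks. arXiv:2612.06281.
- N. Razin, Y. Alexander, E. Cohen-Karlik, R. Giryes, A. Globerson and N. Cohen (2024). Implicit bias of policy gradient in linear quadratic control: Extrapolation to unseen initial states. arXiv:2402.07875.
- K. Takanami and C. Pehlevan (2026). How does chain-of-thought supervision teach models to reason? A theoretical analysis. arXiv:2611.01740.
- Y. Wang et al. (2025). Reinforcement learning for reasoning in large language models with one training example. arXiv:2504.20571.
- Y. Xue, A. Zhang, J. Huang, A. Sahai and B. Mirzasoleiman (2026). Beyond what seems necessary: Hidden gains from scaling training-time reasoning length under outcome supervision. arXiv:2602.00927.
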